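# An Axiomatic Dichotomy Between Nashian and Kantian Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solution concepts that recommend a common mixed strategy in every finite symmetric $n$-player game. We assume five axioms: existence, consistency, continuity, invariance, and independence of irrelevant actions. None of them mentions rationality or morality. We prove that every such concept is either Nash equilibrium for fixed linear social preferences or, up to reversing all payoffs, of Kantian type: it sees only the total payoff and admits every mixed Kantian equilibrium. Accepting Hi and rejecting Lo in a single Hi-Lo game forces the second alternative, and every concept of the second kind is NP-hard to compute. On general games, with a unanimity axiom added, a concept that solves one Hi-Lo game sees only a fixed weighted sum of the payoffs. These results assume independent randomization. With correlation, we give a partly moral equilibrium that satisfies the five axioms on all finite games and is computed by one linear program.

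## 1 Introduction

A self-interested agent tests a course of action by asking what would happen if it alone changed its behavior. A Kantian agent asks what would happen if everyone did [22]. The second test explains cooperation in Prisoners' Dilemma. It also explains why people choose the better of two conventions in the game Hi-Lo, the central example in the theory of team reasoning [2]. Since people seem to apply both tests, one would like a solution concept that combines them and that artificial agents can compute.

Istrate [10] examined the prospects for such a concept. He proved that mixed Kantian equilibria are NP-hard to compute, generalized them to a class of symmetric games, and suggested that no general, practically relevant notion may exist. He also asked how to model agents that are only partly Kantian. The best-known model of this kind, *homo moralis* [1], has its own problem: some finite games have no symmetric equilibrium between such agents [4].

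Each of these difficulties could be the fault of one particular definition. We show that they are shared by all definitions satisfying five axioms. Informally, a solution must exist, survive mixing of games and limits of payoffs, and be unaffected by redundant actions and by the removal of unused ones. We answer the following questions, for every fixed number $n\ge2$ of players.

1. *Can self-interest be combined with Kantian reasoning?* Not by a concept that recommends a common mixed strategy in symmetric games and satisfies the axioms. **Such a concept is either Nash equilibrium for fixed linear social preferences, or it ignores completely who receives the payoffs** (Theorem 1). Solving one Hi-Lo game forces the second alternative. Solving all of them characterizes mixed Kantian equilibrium (Theorem 2).

2. *Is some weakening of Kantian equilibrium tractable?* Under the same assumptions, **every concept outside the Nashian family is NP-hard** (Theorem 3).

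3. *Can Kantian behavior be extended to general games?* With independent randomization, the five axioms and unanimity, a concept that solves one Hi-Lo game depends only on a fixed weighted sum of payoffs (Theorem 4). If it must also treat players equally and avoid interpersonal comparisons of utility, no such concept exists (Corollary 1).

4. *Does correlated randomness help?* Yes. We give a family of correlated solution concepts that satisfy the axioms on all finite games, retain self-interest, solve Hi-Lo when the stakes are high enough, and can be computed by linear programming (Theorem 5).

The paper is organized as follows. Section 2 discusses earlier work, and Section 3 states the axioms. Section 4 proves the dichotomy, and Section 5 its computational consequence. Section 6 treats general games, and Section 7 correlated play.

## 2 Related Work

The closest result is the characterization of Nash equilibrium by Brandl and Brandt [5]. They use existence, consistency, invariance under cloning, and a rationality axiom. Our consistency axiom is theirs, with scale invariance added. We use the stronger invariance of Kohlberg and Mertens [11], and we add continuity and independence of irrelevant actions (see [20]). The essential difference is that Theorem 1 has no rationality axiom, so Kantian concepts are not excluded in advance. Embedding a game in a larger one with a unique equilibrium is a known technique for proving axiomatic results [18].

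Partly Kantian agents are studied in [1, 12]. Bomze, Schachinger and Weibull [4] give examples of nonexistence, and conditions for existence, for homo moralis. Theorem 1 shows that nonexistence is unavoidable for a whole class of models. Roemer's multiplicative equilibrium [22] handles asymmetric games, but needs numerical actions and depends on the scale in which they are measured [23]. It lies outside our framework.

The derivation of utilitarianism from linearity and efficiency goes back to Harsanyi [8] and Myerson [15], and Proposition 2 adapts their argument. Theorems 1 and 4 do not assume efficiency. Our hardness proof combines the Motzkin–Straus theorem [13], as in [10], with the link between local optimality and copositivity due to Murty and Kabadi [14].

## 3 Preliminaries

Fix $n\ge2$. A *symmetric game* $G$ consists of a finite action set $A$ and a real function $\pi(a^1;a^2,\dots,a^n)$ that is symmetric in its last $n-1$ arguments. Player $i$ receives $u_i(a)=\pi(a^i;a^{-i})$. Payoffs are extended multilinearly to the set $\Delta(A)$ of mixed strategies.

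**Definition 1.** The *universalized payoff* is $\Phi_G(x)=\pi(x;x,\dots,x)$. Its maximizers are the *mixed Kantian equilibria*, and form the set $\mathrm{Kant}(G)$. For real $\alpha,\beta$, let $N_{\alpha,\beta}(G)$ be the set of $x$ such that $(x,\dots,x)$ is a Nash equilibrium when each player $i$ maximizes $\alpha u_i+\beta\sum_{j\ne i}u_j$.

Thus $N_{1,0}$ is symmetric Nash equilibrium, and $N_{0,0}$ admits every strategy. By polarization, knowing $\Phi_G$ is the same as knowing the total payoff $\sum_i u_i$ of every profile.

Given a map $m:B\to\Delta(A)$ on a finite set $B$, let $G^m$ be the game on $B$ in which choosing $b$ means playing $m(b)$. We extend $m$ linearly to $\Delta(B)$.

**Definition 2.** A *solution concept* $f$ assigns a set $f(G)\subseteq\Delta(A)$ to each symmetric game. We consider the following axioms.

- **(A1) Existence.** $f(G)\ne\emptyset$.
- **(A2) Consistency.** If $G,H$ have the same actions, $x\in f(G)\cap f(H)$ and $\lambda,\lambda'>0$, then $x\in f(\lambda G+\lambda' H)$.
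- **(A3) Continuity.** For fixed $A$ and $x$, the set $\{G:x\in f(G)\}$ is closed.
- **(A4) Invariance.** If the image of $m$ contains every pure action of $A$, then $x\in f(G^m)$ if and only if $m(x)\in f(G)$.
- **(A5) Independence of irrelevant actions.** A solution remains a solution when actions outside its support are deleted.

Axiom (A2) says that the unit of payoff is irrelevant, and that a strategy recommended in two games is recommended when a coin decides which is played. Axiom (A4) says that renaming actions, or listing a mixed strategy as a new action, changes nothing.

**Example 1.** Fix, independently of the game, a random $n$-tuple $z^1,\dots,z^n$ of convex combinations of two symbols $x,y$. Call $x$ a solution if
$$\mathbb E\,\pi(z^1;z^2,\dots,z^n)\le\Phi_G(x)\qquad\text{for all }y\in\Delta(A).$$
Every such rule satisfies (A2)–(A5). The tuple $(y,x,\dots,x)$ gives Nash equilibrium, and $(y,\dots,y)$ gives Kantian equilibrium. For $n=2$, taking the second tuple with probability $\kappa$ and the first otherwise gives homo moralis with degree of morality $\kappa$. The concepts $\mathrm{Kant}$ and $N_{\alpha,\beta}$ satisfy all five axioms, the latter by Nash's theorem on symmetric equilibria [17].

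**Definition 3.** For $\rho>1$, the *Hi-Lo game* $H_\rho$ has two actions. Everyone receives $\rho$ if all play Hi, $1$ if all play Lo, and $0$ otherwise. A concept *solves* $H_\rho$ if Hi is a solution and Lo is not.

## 4 The Dichotomy for Symmetric Games

**Definition 4.** A concept $f$ has *Kantian type* if the following hold.

1. $f(G)$ depends only on $\Phi_G$.
2. $\mathrm{Kant}(G)\subseteq f(G)$.
3. For $x\in f(G)$ and $y\in\Delta(A)$, the function $\varphi(t)=\Phi_G((1-t)x+ty)$ has $\varphi'(0)\le0$. If $\varphi'(0)=0$, then $\varphi''(0)\le0$.

**Theorem 1.** *Let $f$ satisfy (A1)–(A5). Then exactly one of the following holds:*

*(a) $f=N_{\alpha,\beta}$ for some $\alpha,\beta\in\mathbb R$;*

*(b) $f$ has Kantian type;*

*(c) the concept $G\mapsto f(-G)$ has Kantian type.*

Case (b) contains more than one concept. For example, fix $t\in(0,1]$ and require $\Phi_G(x)\ge\Phi_G((1-t)x+ty)$ for all $y$. Such agents may be short-sighted, but they have no self-interest.

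For the rest of this section, $f$ satisfies (A1)–(A5).

### 4.1 Views of a Game

Let $\Sigma_k=\{y\in\mathbb R^k_{\ge0}:\sum_i y_i\le1\}$. We identify it with $\Delta(\{0,\dots,k\})$, with action $0$ at the origin. A game on these actions is then a function $p(y^1,\dots,y^n)$ that is affine in each $y^j$ and symmetric in $y^2,\dots,y^n$. Write $p=p_0+\dots+p_n$ for its decomposition into homogeneous parts. Call $p$ *accepted* if $0\in f(p)$, and *neutral* if both $p$ and $-p$ are accepted.

Such a function also defines a game on any polytope $K$, whose actions are the vertices of $K$. A *solution point* is the mean $z\in K$ of a solution of this game. A *view from $z$* is a game
$$p(z+Ly^1,\dots,z+Ly^n)$$
on some $\Sigma_k$, where $L$ is linear and $z+L\Sigma_k\subseteq K$.

**Lemma 1.**

*(a) Every view from a solution point is accepted. In particular, if $p$ is accepted and $L:\Sigma_l\to\Sigma_k$ is linear, then $p\circ L$ is accepted.*

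*(b) The accepted games on $\Sigma_k$ form a closed convex cone, and constants are neutral.*

*(c) If $p$ is accepted, $d\ge1$, and $p_1,\dots,p_{d-1}$ are neutral, then $p_d$ is accepted.*

*(d) $x\in f(G)$ if and only if $G$, with $x$ added as action $0$, is accepted.*

*Proof.* (a) Add the solution as a new action $0$. For each $i$, add a mixed strategy with mean $z+Le_i$ as a new action $i$. By (A4), action $0$ is a solution. Now delete the original actions, using (A5).

(b) Use (A2) and (A3). A constant game is obtained from a one-action game by cloning, so (A1) and (A4) make every strategy a solution.

(c) The game $q=p-p_0-\dots-p_{d-1}$ is accepted. So is $t^{-d}q(ty^1,\dots,ty^n)$ for $0<t\le1$, and this tends to $p_d$ as $t\to0$.

(d) This is a case of (A4). ∎

**Lemma 2.** *There are $\alpha,\beta\in\mathbb R$ such that the linear game*
$$\ell_{a,b}=a\cdot y^1+b\cdot(y^2+\dots+y^n)$$
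*is accepted if and only if $\alpha a+(n-1)\beta b\le0$ coordinatewise. Let*
$$g_p(z)=\alpha\nabla_1p(z,\dots,z)+(n-1)\beta\,\nabla_2p(z,\dots,z).$$
*Then every solution point $z$ of $p$ on a polytope $K$ satisfies*
$$\langle g_p(z),y-z\rangle\le0\qquad\text{for all }y\in K.\tag{1}$$

*Proof.* Let $P\subseteq\mathbb R^2$ be the closed convex cone of pairs $(a,b)$ for which $\ell_{a,b}$ is accepted on $\Sigma_1=[0,1]$. Take any $(a,b)$ and a solution point $z$ of $\ell_{a,b}$. If $z<1$, the view toward $1$ shows that $(a,b)\in P$. If $z=1$, the view toward $0$ shows that $-(a,b)\in P$. Hence $P\cup-P=\mathbb R^2$.

If $P\ne\mathbb R^2$, it lies in a half-plane $\{\psi\le0\}$ with $\psi$ linear and nonzero. A point with $\psi<0$ is not in $-P$, so it is in $P$. Thus $P$ is the whole half-plane. This defines $(\alpha,\beta)$, which we take to be $(0,0)$ if $P=\mathbb R^2$.

On $\Sigma_k$, the condition is necessary by restriction to each coordinate axis. It is sufficient because $\ell_{a,b}$ is a sum of one-dimensional games composed with the maps $y\mapsto y_i$. Finally, (1) follows by applying Lemma 1(c), with $d=1$, to the view from $z$ toward $y$. ∎

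Condition (1) is exactly the equilibrium condition for $N_{\alpha,\beta}$. Lemmas 1 and 2 therefore give:

$$\text{If every game with }p_0=p_1=0\text{ is accepted, then }f=N_{\alpha,\beta}.\tag{2}$$

### 4.2 The Nashian Cases

The next lemma is the reason why self-interest and universalization cannot coexist. If own and others' payoffs have different weights, any higher-order incentive can be hidden inside a game resembling rock-paper-scissors.

**Lemma 3.** *If $\alpha\ne\beta$, then $f=N_{\alpha,\beta}$.*

*Proof.* Let $q$ be a game on $\Sigma_k$ with $q_0=q_1=0$. Extend it to $K=[-1,1]^{2k}$ by ignoring the last $k$ coordinates. Then $|g_q(z)|\le C|z|$ on $K$ for some constant $C$. Let $J(v,v')=(v',-v)$ for $v,v'\in\mathbb R^k$, and put
$$r=\sum_{j\ge2}\langle y^1,Jy^j\rangle,\qquad\text{so that}\qquad g_r(z)=(n-1)(\alpha-\beta)Jz.$$
Consider $p=r+\varepsilon q$. For $z\ne0$, take $y=\operatorname{sign}(\alpha-\beta)Jz/|z|\in K$. Since $\langle Jz,z\rangle=0$,
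$$\langle g_p(z),y-z\rangle\ge\big((n-1)|\alpha-\beta|-\varepsilon C\operatorname{diam}K\big)|z|.$$
This is positive for small $\varepsilon>0$. By (1) and (A1), the origin is a solution point. In the view along the first $k$ coordinates $r$ vanishes, so this view is $\varepsilon q$. Hence $q$ is accepted, and (2) applies. ∎

**Lemma 4.** *If $\alpha=\beta=0$, then $f=N_{0,0}$.*

*Proof.* Suppose that some game is not accepted. Choose a homogeneous game $h$ that is not accepted, on some $\Sigma_k$, of least degree $d$. Then $d\ge2$, and all homogeneous games of lower degree are neutral.

Fix $0<t\le1/4$ and an integer $B\ge16/t^2$. On $(\mathbb R^k)^B$, let $p$ be the sum of $B$ copies of $h$, one for each block of coordinates. Let $K$ be a polytope lying between the Euclidean balls of radii $1-t^2$ and $1$ about the origin, and let $z$ be a solution point. Some block $b$ has $|z^{(b)}|\le t/4$.

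For each unit coordinate vector $e_i^{(b)}$ of this block,
$$\big|(1-2t^2)z+te_i^{(b)}\big|^2\le(1-2t^2)^2+\tfrac32t^2\le(1-t^2)^2.$$
So $Le_i=t(e_i^{(b)}-2tz)$ defines a view from $z$. Its part of degree $d$ is $p\circ L$, which is accepted by Lemma 1(c).

In $t^{-d}p\circ L$, block $b$ contributes $h+O(t)$. The other blocks contribute $O(t^d\sum_c|z^{(c)}|^d)=O(t^2)$, because $d\ge2$. The constants depend only on $h$. Letting $t\to0$ shows that $h$ is accepted, a contradiction. ∎

### 4.3 The Kantian Case

**Lemma 5.** *If $\alpha=\beta>0$, then $f=N_{1,1}$ or $f$ has Kantian type.*

*Proof.* Normalize $\alpha=\beta=1$, so that $g_p=\nabla\Phi_p$.

*Step 1: only $\Phi$ matters.* Suppose that $\langle\nabla\Phi_p(y),y\rangle\le0$ on $\Sigma_k$. In the game $p-\varepsilon\sum_i y^1_i$, every $z\ne0$ violates (1) with $y=0$. So this game is accepted, and by continuity so is $p$.

In particular, games with $\Phi_p=0$ are neutral, and acceptance depends only on $\Phi_p$. By Lemma 1(d), $f(G)$ depends only on $\Phi_G$. Every polynomial of degree at most $n$ equals $\Phi_p$ for some $p$, by polarization. We may therefore speak of accepted polynomials.

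*Step 2: suppose that $y^2$ is accepted on $[0,1]$.* For $v\in\{0,1\}^k$, the polynomial $(v\cdot y)^2$ is accepted by Lemma 1(a), and its negative is accepted by Step 1. These polynomials span the quadratic forms, so all quadratic forms are neutral.

If $\psi$ has only terms of degree at least three, Step 1 applies to $-|y|^2+\varepsilon\psi$ for small $\varepsilon>0$. Hence $\psi$ is accepted. By (2), $f=N_{1,1}$.

*Step 3: suppose that $y^2$ is not accepted.* Then (1) and Lemma 1(c), with $d=2$, give condition 3 of Definition 4. It remains to prove condition 2. By Lemma 1(d), we must show that a polynomial $\Phi\le0$ on $\Sigma_k$ with $\Phi(0)=0$ is accepted. By continuity we may assume that $\Phi<0$ away from the origin.

Let $C(x_0,\dots,x_k)$ be the form of degree $n$ with $C(1-\sum_i y_i,\,y)=-\Phi(y)$. On the nonnegative orthant $C\ge0$, with equality exactly when $x_1=\dots=x_k=0$.

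Take two copies of the action set, so that a mixed strategy is a pair $(x,x')$ of total mass one. Put $\sigma=\sum_{i\ge1}x_i$ and $\sigma'=\sum_{i\ge1}x'_i$. Consider a game with universalized payoff
$$\Psi(x,x')=-C(x)-C(x')-M\sigma\sigma'.$$
Here $M$ exceeds every $|\partial_i^2C(x)|$ with $x\ge0$ and $\sum_{i\ge0}x_i\le1$. Let $(x,x')$ be a solution.

Suppose that $\sigma,\sigma'>0$, and choose $i,j\ge1$ with $x_i,x'_j>0$. Mass can be moved between these two actions in both directions, so the first derivative of $\Psi$ along this line is zero. The second derivative is $2M-\partial_i^2C(x)-\partial_j^2C(x')>0$. This contradicts condition 3.

Suppose that $\sigma>0=\sigma'$. On the segment toward action $0$ of the second copy, $\Psi$ equals $-(1-t)^nC(x)$. Its derivative at $t=0$ is positive, contradicting (1). The case $\sigma'>0=\sigma$ is symmetric.

Hence the solution uses only the two copies of action $0$. Say the first has mass $s>0$. The view that redistributes this mass within the first copy has universalized payoff $s^n\Phi$. So $\Phi$ is accepted. ∎

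*Proof of Theorem 1.* Lemmas 3–5 cover all cases except $\alpha=\beta<0$. In that case, apply Lemma 5 to $G\mapsto f(-G)$. To see that the alternatives are exclusive, consider the game $y^1(y^2+\dots+y^n)$ on $[0,1]$ and its negative, where superscripts denote players. In case (a) both are accepted. In case (b) only the second is accepted, and in case (c) only the first. ∎

### 4.4 Hi-Lo and Partial Morality

**Theorem 2.** *Let $f$ satisfy (A1)–(A5) and solve $H_\rho$ for some $\rho>1$. Then $f$ has Kantian type. In every game with nonnegative payoffs, each solution $x$ satisfies $\Phi_G(x)\ge\rho^{-1}\max\Phi_G$. Moreover, $\mathrm{Kant}$ is the only concept that satisfies (A1)–(A5) and solves every $H_\rho$.*

*Proof.* At both Hi and Lo, a unilateral deviation costs all players the same positive amount. So $N_{\alpha,\beta}$ admits both or neither. In case (c) of Theorem 1, Hi violates the first-order condition. Hence $f$ has Kantian type.

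Let $x$ be a solution and $l=\Phi_G(x)$. Suppose that $h=\Phi_G(y)>\rho l$. The polynomial $\varphi(t)=\Phi_G((1-t)x+ty)$ is accepted. As payoffs are nonnegative, $\varphi(t)\ge l(1-t)^n+ht^n$ on $[0,1]$. Put
$$\chi(t)=(h/\rho)(1-t)^n+ht^n.$$
Since $h/\rho\ge l$, we have $\chi-\chi(0)\le\varphi-\varphi(0)$ on $[0,1]$. Thus $\chi-\varphi$ is maximized at $0$ and is accepted. So $\chi$ is accepted as well. But $\chi$ is a positive multiple of the universalized payoff of $H_\rho$ seen from Lo, a contradiction.

Finally, constants are neutral, so all payoffs may be assumed nonnegative. If $f$ solves every $H_\rho$, letting $\rho\to1$ gives $f\subseteq\mathrm{Kant}$. The reverse inclusion is part of Definition 4. Clearly $\mathrm{Kant}$ solves every $H_\rho$. ∎

For instance, a concept that solves even $H_{1000}$ must admit every strategy in every symmetric zero-sum game, including strictly dominated ones.

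**Example 2.** For $n=2$ and $0<\kappa<1$, homo moralis solves $H_\rho$ when $\rho>1/\kappa$, and plays optimally in zero-sum games. It must therefore fail (A1), as found in [4]. So must any rule from Example 1 with these two properties.

Existence can be restored by giving up (A4). The symmetric Nash equilibria of the game $(1-\kappa)\pi(a;b)+\kappa\pi(a;a)$ have both properties and satisfy the other four axioms. Axiom (A2) is also needed in Theorem 1: the union $N_{1,0}\cup\mathrm{Kant}$ satisfies the other four.

## 5 The Computational Intractability of Non-Nashian Concepts

Games in this section are given by tables of rational payoffs.

**Theorem 3.** *Let $f$ satisfy (A1)–(A5) and differ from every $N_{\alpha,\beta}$. Given a game and an action $0$, it is NP-hard to distinguish the following cases:*

- *every solution gives action $0$ probability zero;*
- *action $0$ is the only solution.*

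*In particular, it is NP-hard to find a strategy within total variation distance less than $1/2$ of a solution.*

*Proof.* After reversing payoffs if necessary, $f$ has Kantian type. We reduce from CLIQUE. Let $E$ be the adjacency matrix of a graph on $\{1,\dots,k\}$, and let $s\ge2$. The Motzkin–Straus theorem [13] states that the maximum of $y^TEy$ over probability vectors is $1-1/\omega$, where $\omega$ is the clique number.

Choose a rational $\tau$ strictly between $1-1/(s-1)$ and $1-1/s$, and put $Q=E-\tau\mathbf 1\mathbf 1^T$. On $\Sigma_k$ consider the game
$$\frac1{n-1}\sum_{j\ge2}(y^1)^TQy^j.$$
Its table has polynomial size, and $\Phi(y)=y^TQy$.

If $\omega<s$, then $\langle\nabla\Phi(y),y\rangle=2\Phi(y)<0$ for $y\ne0$. So action $0$ is the only solution.

Let $\omega\ge s$, and suppose that a solution $y$ gives action $0$ positive probability. We cannot have $y=0$, since the direction toward a maximum clique violates condition 3 of Definition 4. So $y$ has a nonempty support $S\subseteq\{1,\dots,k\}$, and small moves in every direction of $\mathbb R^S$ are feasible. Condition 3 implies that $(Qy)_S=0$ and that $Q_{SS}$ is negative semidefinite.

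For distinct nonadjacent $i,j\in S$, the vector $d=e_i-e_j$ has $d^TQd=0$. Hence $Q_{SS}d=0$, and $i,j$ have the same neighbors in $S$. The graph on $S$ is therefore complete multipartite, say with $c$ parts. The equations $(Qy)_S=0$ say that each part carries a fraction $1-\tau$ of the mass of $y$. Thus $\tau=1-1/c$, contradicting the choice of $\tau$. ∎

The theorem concerns finding solutions. It does not conflict with approximation schemes for the optimal *value* at constant precision [3]. For two players and rational weights, finding a point of $N_{\alpha,\beta}$ is in PPAD [19]. In that setting the axiomatic dichotomy is also a computational one.

## 6 Kantian Behavior in General Games

A general game has action sets $A_1,\dots,A_n$ and a payoff vector $u=(u_1,\dots,u_n)$. A concept $F$ now selects profiles of independent mixed strategies. Axioms (A1)–(A5) are read as before, with a separate map $m_j$ and separate deletions for each player. Lemma 1 holds with the same proof, with views defined by a separate linear map for each player.

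A literal extension of mixed Kantian equilibrium is ruled out by two of the axioms.

**Proposition 1.** *No concept satisfying (A4) and (A5) has, in every symmetric game, exactly the mixed Kantian equilibria as its symmetric solutions.*

*Proof.* Take $n$ actions, and let each player lose $1$ for every opponent choosing the same action. The uniform strategy is Kantian. Add it as action $0$, and restrict player $i$ to the actions $0$ and $i$. Everyone playing $0$ is still a solution. If player $i$ chooses action $i$ with probability $t_i$, its payoff is $-\sum_{j\ne i}(1-t_it_j)/n$. This is a symmetric game in which $0$ is not Kantian. ∎

To describe what is possible, we add one axiom.

- **Unanimity.** Suppose that only one player has a choice, between two actions. If one action is strictly worse for every player, it is not a solution.

**Theorem 4.** *Let $F$ satisfy (A1)–(A5) and unanimity. There are probability vectors $w^1,\dots,w^n\in\mathbb R^n$ with the following properties.*

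*(a) If they are not all equal, $F$ is Nash equilibrium for players who maximize $w^1\cdot u,\dots,w^n\cdot u$, respectively.*

*(b) If they all equal $w$, then $F$ depends only on $W=w\cdot u$. Its solutions are Nash equilibria of the game with common payoff $W$.*

*(c) If $F$ solves some $H_\rho$, then case (b) holds and every maximizer of $W$ is a solution. With nonnegative payoffs, every solution attains at least $\rho^{-1}\max W$. If $F$ solves every $H_\rho$, its solutions are exactly the maximizers of $W$.*

*Proof.* Let $P_j$ be the cone of $a\in\mathbb R^n$ for which the game $ay$ is accepted, where only player $j$ has a choice $y\in[0,1]$. As in Lemma 2, $P_j\cup-P_j=\mathbb R^n$, so $P_j$ is a half-space or the whole space. Unanimity gives $P_j=\{a:w^j\cdot a\le0\}$ for a probability vector $w^j$.

The rest of the proof of Lemma 2 also carries over. Every solution is a Nash equilibrium for the objectives $w^j\cdot u$, and for linear games this condition is sufficient for acceptance.

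(a) As in (2), it suffices to show that a game $q$ on $\prod_j\Sigma_{k_j}$ without constant or linear terms is accepted. For each $j$, choose a partner $l(j)$ with $w^{l(j)}\ne w^j$. These two vectors are linearly independent, so some $v_j$ satisfies $w^j\cdot v_j=1$ and $w^{l(j)}\cdot v_j=-1$.

Let player $j$ control $y^j\in[-1,1]^{k_j}$, and let its partner control an additional variable $s^j\in[-1,1]^{k_j}$. Consider the payoff vector
$$\sum_jv_j\langle y^j,s^j\rangle+\varepsilon q(y).$$
Differentiate each player's objective with respect to its own variables. At $z=(y,s)$, the resulting vector is $(s,-y)+O(\varepsilon|z|)$. The estimate in Lemma 3 shows that, for small $\varepsilon$, the origin is the only possible solution point. The view with $s=0$ is $\varepsilon q$, so $q$ is accepted.

(b) By (A1), a game is accepted whenever $0$ is the only Nash equilibrium of $W$. If $w\cdot q=0$, this applies to $q$ after $\varepsilon\sum_{j,i}y^j_i$ is subtracted from all payoffs. Hence such games $q$ are neutral, and only $W$ matters.

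(c) The concepts in (a) admit Lo, so case (b) holds. We now identify games with their functions $W$. For nonempty $S\subseteq\{1,\dots,n\}$, let $Y_S=\prod_{j\in S}y^j$ on $[0,1]^n$, and let $Y=Y_{\{1,\dots,n\}}$.

*No $Y_S$ is accepted.* In the game $Y-Y_S-\varepsilon\sum_jy^j$, action $0$ is strictly dominant for the players in $S$. Once they play it, it is the unique best response of the others. So $Y-Y_S$ is accepted, by continuity. If $Y_S$ were accepted, $Y$ would be too. But the view of $H_\rho$ from Lo equals $\rho^{-1}$ times the view from Hi, plus $(\rho-\rho^{-1})Y$. Lo would then be a solution.

*If $W$ has distinct values at distinct pure profiles, every solution is pure.* Otherwise $W$ is not constant on the product of the faces spanned by the supports of a solution $x$. Expand $W$ around $x$ on this product, and take a minimal nonempty set $S$ of players whose multilinear term is nonzero. Choose small tangent directions for these players on which the term is positive, and keep the other players fixed. The resulting view is a constant plus a positive multiple of $Y_S$, a contradiction.

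*Every table $T:\{0,1\}^n\to\{0,-1\}$ with $T(0)=0$ is accepted.* Fill a table on $\mathbb Z_N^n$ with independent uniform entries from $\{0,-1\}$. For a profile $a$, the $N-1$ boxes $\prod_j\{a_j,a_j+s\}$ with $s\ne0$ are disjoint apart from $a$. Each agrees with $T$ away from $a$ with probability $2^{1-2^n}$, independently. By a union bound, for large $N$ there is a table in which every profile has such a box and every axis-parallel line contains a zero.

Perturb its entries by at most $\varepsilon<1/2$ to make them distinct. A solution is then a pure Nash equilibrium, so it lies at an entry that was zero. It therefore has a view within $\varepsilon$ of $T$. Let $\varepsilon\to0$.

*Every maximizer is a solution.* Suppose that $W$ is maximized at $0$. Then $W-W(0)$ is a nonnegative combination of the games $-\mathbf 1_a$, for pure profiles $a\ne0$. Each of these is a table $T$ as above, composed with the maps $y^j\mapsto y^j_{a_j}$ when $a_j\ne0$ and $y^j\mapsto\sum_i y^j_i$ when $a_j=0$. Hence $W$ is accepted, and Lemma 1(d) applies.

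The remaining assertions follow as in Theorem 2, with $(1-t)^n$ and $t^n$ replaced by $\prod_j(1-t_j)$ and $\prod_jt_j$. ∎

**Corollary 1.** *Let $F$ satisfy (A1)–(A5) and unanimity. Suppose also that $F$ commutes with renaming the players and is unchanged when one player's payoffs are multiplied by a positive constant. If $n\ge3$, then $F$ is Nash equilibrium. If $n=2$, it is either Nash equilibrium or Berge equilibrium, in which each player maximizes the other's payoff. In particular, $F$ solves no Hi-Lo game.*

*Proof.* Each $P_j$ is invariant under rescaling a coordinate, so $w^j$ is a coordinate vector $e_{\sigma(j)}$. The map $\sigma$ commutes with all permutations of the players. It is therefore the identity or, when $n=2$, the transposition. Apply Theorem 4(a). ∎

## 7 Partly Moral Agents with Correlated Randomness

Istrate [10] argued that a general Kantian notion needs correlated randomness. We show that correlation does remove the obstruction above. Solutions are now distributions $\mu$ on pure profiles, and the axioms are read accordingly.

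Fix $\theta>0$. The *Ewens partition* of a finite set gives each partition probability proportional to $\prod_S\theta\,(|S|-1)!$, the product being over its blocks. We use three standard facts [21]:

- Its restriction to a subset is again an Ewens partition.
- Given that $S$ is a block, the remaining elements form an Ewens partition.
- Two given elements share a block with probability $\kappa=1/(1+\theta)$.

Let $\lambda_S$ be the probability that $S$ is a block in the Ewens partition of the players. Write $\lambda>0$ for this probability when $S$ consists of all players.

**Definition 5.** A distribution $\mu$ is a *$\theta$-moral equilibrium* if, for every pure profile $b$,
$$\sum_i\sum_{S\ni i}\lambda_S\,u_i(b_S,\mu_{-S})\le\sum_iu_i(\mu).\tag{3}$$
Here the players in $S$ follow $b$, and the others follow the marginal of $\mu$.

An agent that does not yet know its role considers a plan $b$ for all roles. It imagines that a random group containing itself adopts the plan. For $n=2$, the opponent joins with probability $\kappa$, as with homo moralis.

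As $\theta\to0$, condition (3) becomes maximization of total payoff, the Bentham–Harsányi equilibrium of [10]. As $\theta\to\infty$, it becomes the average coarse correlated equilibrium of [16], which is weaker than Nash equilibrium.

**Theorem 5.** *For every $n$ and $\theta>0$, the $\theta$-moral equilibria satisfy (A1)–(A5) on all finite $n$-player games. For fixed $n$ and rational $\theta$, one can be found in polynomial time by a single linear program. Moreover:*

*(a) with nonnegative payoffs, each attains at least a fraction $\lambda$ of the maximum total payoff;*

*(b) the concept solves $H_\rho$ whenever $\rho>1/\lambda$;*

*(c) if only player $j$ has a choice, the solutions are the maximizers of $u_j+\kappa\sum_{i\ne j}u_i$.*

*Proof.* For existence we use the minimax method of Hart and Schmeidler [9]. It suffices to find, for each distribution $\nu$ over plans $b$, a distribution $\mu$ that satisfies (3) on average over $\nu$.

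Draw an Ewens partition. Give each block an independent sample from $\nu$, and let its members play their own coordinates of that sample. Call the resulting distribution $\mu$. Condition on the block of player $i$ being $S$. By the first two facts above, the profile then has distribution $\nu_S\otimes\mu_{-S}$. Hence
$$\mu=\sum_{S\ni i}\lambda_S\,\nu_S\otimes\mu_{-S}\qquad\text{for every }i.$$
So the averaged form of (3) holds with equality.

The inequalities (3) are linear in the payoffs, which gives (A2) and (A3). They are multilinear in $b$, so allowing mixed plans adds no constraints, which gives (A4). Deleting unused actions only removes constraints, which gives (A5). The inequalities are also linear in $\mu$, which gives the algorithm.

For (a), keep only the terms in which $S$ consists of all players. For (b), Hi satisfies (3) because no payoff exceeds $\rho$, while Lo violates (a). For (c), player $j$ belongs to the block of each other player with probability $\kappa$. Substituting this into (3) gives the stated objective. ∎

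By (b) and (c), this concept solves Hi-Lo games while giving extra weight to the agent's own payoff. Theorem 4 forbids that combination under independent randomization. Full efficiency, however, forces a single objective even when correlation is allowed.

**Proposition 2.** *Let a correlated concept satisfy (A2) and (A4). Suppose that no distribution makes all players strictly better off than a solution does. Then there is one probability vector $w$ such that every solution of every game maximizes $w\cdot u$.*

*Proof.* Take finitely many games $G_s$ with solutions $\mu_s$. Let each player choose one action in each game. By (A4), the product of the $\mu_s$ is a solution when only the payoffs of $G_s$ count. By (A2), it is a solution when all the payoffs are added.

By efficiency and separation, it maximizes some weighted sum $w\cdot u$ in the combined game. So each $\mu_s$ maximizes $w\cdot u$ in $G_s$. The closed sets of weights supporting individual solutions thus have the finite intersection property. Compactness of the simplex finishes the proof. ∎

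## 8 Conclusions

Under the five axioms and independent randomization, altruism can come in any degree, but Kantian reasoning cannot be mixed with self-interest. In symmetric games, every concept outside the Nashian family is blind to the distribution of payoffs and is NP-hard. In general games, given unanimity, every concept that solves a Hi-Lo game uses one fixed welfare function. This makes precise, and proves within our framework, the negative message of [10]. Correlation allows a tractable compromise, although ours compares utilities across players and guards only against coarse deviations.

Several questions remain open. We have bounded the concepts of Kantian type from both sides, but have not listed them all. We do not know whether (A3) or (A5) can be dropped, or what the classification becomes when (A4) is required only for copies of pure actions. Finally, can the correlated concepts satisfying the axioms be classified? Kingman's characterization of the Ewens partition by its deletion property [6, 7] suggests asking whether it is forced in constructions like Definition 5.
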